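# A short proof of flocking under topological interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mobile agents with second-order dynamics, each of which aligns its velocity with those of its $m$ closest neighbors. Martin proved that such a group flocks if the initial interaction graph has a spanning tree that withstands a disturbance $\rho$ of the distances, and if the initial velocity diameter is at most a certain multiple of $\rho$. We give a short, self-contained proof of this theorem, which concerns trajectories defined for all time. The proof bounds the time integral of the velocity diameter directly, by one linear inequality for each level of the tree, and needs no contraction estimate. The resulting threshold has a closed form and is never smaller than the original one. On Martin's four-agent example it is about 2.4 times larger.

## 1 Introduction

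Groups of birds, robots or sensors can agree on a common velocity although each member observes only a few others. General consensus theorems explain this when the communication network stays sufficiently connected [Mor04]. In a moving group, however, the network depends on the positions, so its connectivity has to be deduced from the initial data.

Observations of starlings indicate that a bird responds to a fixed number of closest neighbors, whatever their distance [BCC+08]. This *topological* rule is not symmetric, and the average velocity is not conserved. Flocking under rules of this kind is studied in [Has13, Mar14, CD16]. We are concerned with the main theorem of Martin [Mar14, Theorem 3], which guarantees flocking under a condition on the initial positions and velocities alone.

Martin's proof combines the robustness method of Martin and Girard [MG10] with the nested sets of agents used by Angeli and Bliman [AB09]. It follows the influence of a root agent through successive time windows, one for each level of a spanning tree, and so obtains a contraction of the velocity diameter. Contraction over time windows is also the method of recent work on rooted networks with delays and communication failures [CCP26]. For discrete-time consensus, Angeli and Bliman [AB08] instead compare the diameters of all the nested sets with one linear system, and estimate its spectral radius. The works closest to ours are [AB08] and [Mar14].

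The purpose of this note is to show that the flocking theorem requires neither time windows nor a spectral estimate. The distances between agents are controlled by the time integral of the velocity diameter, and the integrals of the nested diameters satisfy a recursion that can be solved at sight. Summing disagreement over time is a familiar idea, found for instance in Chazelle's total $s$-energy [Cha11]. Here it gives Martin's theorem with an explicit constant that is at least as good as his.

### 1.1 Problem formulation

Let $\mathcal N=\{1,\dots,n\}$ and $1\le m<n$. Agent $i$ has position $x_i(t)\in\mathbb R^d$ and velocity $v_i(t)\in\mathbb R^d$, and
$$
\dot x_i=v_i,\qquad \dot v_i=\sum_{j\in\mathcal N_i(t)}(v_j-v_i),\tag{1}
$$
where $\mathcal N_i(t)$ consists of the $m$ other agents closest to $i$ at time $t$. The *interaction graph* $G(t)$ has an edge $(j,i)$ when $j\in\mathcal N_i(t)$.

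In [Mar14], the neighbors of $i$ are all the agents with fewer than $m$ strictly closer competitors, and their number is taken to be exactly $m$. This excludes ties between the $m$-th and $(m+1)$-th closest agents. We exclude such ties only at $t=0$. Later ties may be broken in any way.

A *trajectory* is a locally absolutely continuous function on $\mathbb R^+$ that satisfies (1) almost everywhere. It reaches *velocity alignment* if all the $v_i(t)$ converge to one vector $v^*$. Its velocity diameter is
$$
\Delta(t)=\max_{i,j\in\mathcal N}\|v_i(t)-v_j(t)\|.
$$
Write $d_{ij}(t)=\|x_i(t)-x_j(t)\|$. From (1) and the triangle inequality,
$$
|d_{ij}(t)-d_{ij}(0)|\le\int_0^t\Delta(s)\,ds
\qquad\text{and}\qquad
\|\dot v_i\|\le m\Delta\ \text{ a.e.}\tag{2}
$$

### 1.2 Approach

The argument has three steps.

1. As long as a given subgraph with a spanning tree is preserved, $\int_0^t\Delta$ is less than an explicit multiple $K\Delta(0)$ of the initial diameter, assumed nonzero (Lemma 4).
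2. As long as $\int_0^t\Delta<\rho$, the edges that initially have a margin of $2\rho$ are preserved (Lemma 5).
3. If these edges contain the subgraph and $K\Delta(0)\le\rho$, the integral can never reach $\rho$. The accelerations are then integrable, and alignment follows (Theorem 1).

The second step and the continuity argument in the third follow [MG10, Mar14]. The simplification is in the first step, where one lemma replaces Lemmas 4, 9, 10 and 11 and Theorem 5 of [Mar14]. Its proof uses only the triangle inequality and variation of constants. It differentiates no diameter, and it does not use the monotonicity of $\Delta$.

## 2 Sufficient conditions for flocking

### 2.1 Hierarchical structure

Let $H$ be a subgraph of $G(0)$ with node set $\mathcal N$. Suppose that $H$ has a spanning tree with root $r$, which means that every node can be reached from $r$. Let $\mathcal U_k$ be the set of nodes that can be reached from $r$ along at most $k$ edges of $H$. Let $D$ be the first index with $\mathcal U_D=\mathcal N$, so that
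$$
\{r\}=\mathcal U_0\subset\mathcal U_1\subset\dots\subset\mathcal U_D=\mathcal N .
$$
As in [Mar14], put
$$
\alpha_k=\min_{i\in\mathcal U_{k+1}}\big|\{j\in\mathcal U_k:(j,i)\in H\}\big|,\qquad 1\le k<D,
$$
and set $\alpha_0=0$. For $0\le k<D$ define
$$
(\beta_k,m_k)=\begin{cases}(\alpha_k,\ m)&\text{if }\alpha_k\ge1,\\ (1,\ m+1)&\text{if }\alpha_k=0.\end{cases}
$$
Then $1\le\beta_k\le m_k$. Our constant is
$$
K=\sum_{k=0}^{D-1}\frac{m_0\cdots m_{k-1}}{\beta_0\cdots\beta_k},\tag{3}
$$
where an empty product equals $1$.

The constant of [Mar14] is defined through the functions
$$
c_0(\tau)=\frac{1-e^{-(m+1)\tau}}{m+1},\qquad c_k(\tau)=e^{-m\tau}\big(e^{\alpha_k\tau}-1\big)\quad(1\le k<D).
$$
It is the optimal ratio
$$
\frac{\tilde c}{\tilde T}=\sup\ \frac{c_0(\tau_0)\cdots c_{D-1}(\tau_{D-1})}{\tau_0+\dots+\tau_{D-1}},\tag{4}
$$
taken over nonnegative $\tau_0,\dots,\tau_{D-1}$ that are not all zero.

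### 2.2 Main result

For $\rho\ge0$, let $H_\rho$ be the graph on $\mathcal N$ whose edges are the pairs $(j,i)$, $j\ne i$, such that
$$
\big|\{\,l\in\mathcal N\setminus\{i,j\}:\ d_{il}(0)<d_{ij}(0)+2\rho\,\}\big|<m.\tag{5}
$$
It depends only on the initial positions, and $H_\rho\subseteq H_0=G(0)$.

**Theorem 1.** *Let $\rho\ge0$. Let $H\subseteq H_\rho$ be a graph on $\mathcal N$ that has a spanning tree with root $r$, and let $K$ be given by (3). Assume that*
$$
\Delta(0)\le\rho/K .
$$
*Then every trajectory of (1) defined on $\mathbb R^+$ satisfies $H_\rho\subseteq G(t)$ for all $t\ge0$ and reaches velocity alignment.*

We shall check that $\tilde c/\tilde T\le1/K$. The choice $H=H_\rho$ then gives Martin's theorem.

**Corollary 2** ([Mar14, Theorem 3]). *Let $\rho\ge0$ be such that $H_\rho$ has a spanning tree. Define $\tilde c/\tilde T$ by (4), for $H=H_\rho$ and any choice of root. If*
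$$
\Delta(0)\le\frac{\tilde c}{\tilde T}\,\rho ,
$$
*then every trajectory of (1) defined on $\mathbb R^+$ satisfies $H_\rho\subseteq G(t)$ for all $t\ge0$ and reaches velocity alignment.*

Both statements are proved in Section 2.5.

**Remark 3.** The statement in [Mar14] also requires $\rho\le\Delta(0)$, which we do not need. In excluding $l\in\{i,j\}$ from (5), we follow the text of that paper. Its displayed formulas let $l$ range over all of $\mathcal N$, and our proofs cover that reading too. Counting $l=j$ only shrinks $H_\rho$, and Theorem 1 allows subgraphs. Counting $l=i$ makes each agent one of its own $m$ neighbors, and the proofs are unchanged once loops are allowed.

### 2.3 Integral of the diameter

The following lemma is the main estimate. It concerns only the velocities, and it does not depend on how the $m$ neighbors of each agent are selected.

**Lemma 4.** *Let $H$ and $K$ be as in Section 2.1. Suppose that $\Delta(0)>0$ and that $H\subseteq G(s)$ for all $s\in[0,t)$. Then*
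$$
\int_0^t\Delta(s)\,ds<K\Delta(0).
$$

The proof, given in Section 2.5, pairs the neighbors of one agent with those of another. This is the classical coupling behind Dobrushin's ergodicity coefficient [Dob56]; see [Cot22] for Markov chain methods in flocking. When necessary we let an agent count itself as an extra neighbor, as in the uniformization of Markov chains. The resulting inequality (6) is an integral counterpart of [Mar14, Lemma 10] and of [AB08, Theorem 2]. We depart from those papers by integrating it over the whole interval $[0,t]$.

### 2.4 Robustness of the hierarchical structure

The next lemma is a form of [Mar14, Lemma 7] that allows ties at time $t$.

**Lemma 5.** *If $\int_0^t\Delta(s)\,ds<\rho$, then $H_\rho\subseteq G(t)$.*

*Proof.* Let $j\neq i$ and $j\notin\mathcal N_i(t)$. By (2), each of the $m$ agents $l\in\mathcal N_i(t)$ satisfies
$$
d_{il}(0)-\rho<d_{il}(t)\le d_{ij}(t)<d_{ij}(0)+\rho .
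$$
So (5) fails, and $(j,i)\notin H_\rho$. ∎

### 2.5 Proofs

*Proof of Lemma 4.* Put
$$
\Delta_k(s)=\max_{i,j\in\mathcal U_k}\|v_i(s)-v_j(s)\|,\qquad J_k=\int_0^t\Delta_k(s)\,ds .
$$
Then $J_0=0$, and $J_D$ is the integral to be bounded.

Fix $k<D$ and let $w_i=\dot v_i+m_kv_i$. For $i\in\mathcal U_{k+1}$ and almost every $s<t$, the vector $w_i(s)$ is a sum of $m_k$ velocities, at least $\beta_k$ of which belong to agents of $\mathcal U_k$. Indeed:

- If $\alpha_k\ge1$, then $w_i=\sum_{l\in\mathcal N_i(s)}v_l$, and the claim follows from $H\subseteq G(s)$ and the definition of $\alpha_k$.
- If $\alpha_k=0$, then $w_i=v_i+\sum_{l\in\mathcal N_i(s)}v_l$, and $\mathcal U_k$ contains either $i$ or an in-neighbor of $i$ in $H$.

Let $i,j\in\mathcal U_{k+1}$. Order each of the sums $w_i$ and $w_j$ so that its first $\beta_k$ terms come from $\mathcal U_k$, and subtract them term by term. This gives
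$$
\|w_i-w_j\|\le f_k:=\beta_k\Delta_k+(m_k-\beta_k)\Delta .
$$
Now $\frac{d}{ds}(v_i-v_j)=-m_k(v_i-v_j)+(w_i-w_j)$. Apply variation of constants and take the maximum over $i,j\in\mathcal U_{k+1}$:
$$
\Delta_{k+1}(s)\le e^{-m_ks}\Delta(0)+\int_0^se^{-m_k(s-u)}f_k(u)\,du,\qquad 0\le s\le t.\tag{6}
$$
Integrate (6) over $[0,t]$ and exchange the two integrals. Since $\int_u^te^{-m_k(s-u)}ds<1/m_k$, $f_k\ge0$ and $\Delta(0)>0$, we obtain
$$
m_kJ_{k+1}<\Delta(0)+\beta_kJ_k+(m_k-\beta_k)J_D ,
$$
that is,
$$
J_D-J_k<\frac{\Delta(0)}{\beta_k}+\frac{m_k}{\beta_k}\,(J_D-J_{k+1}).\tag{7}
$$
Start from $J_D=J_D-J_0$ and apply (7) for $k=0,1,\dots,D-1$ in turn. The last remainder is a multiple of $J_D-J_D=0$, and the coefficients of $\Delta(0)$ add up to (3). Hence $J_D<K\Delta(0)$. ∎

*Proof of Theorem 1.* If $\Delta(0)=0$, then (2) gives $\Delta(t)\le2m\int_0^t\Delta$, so $\Delta\equiv0$ by Grönwall's lemma. The group translates at constant velocity, and $G(t)=G(0)\supseteq H_\rho$.

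Now let $\Delta(0)>0$, so that $\rho>0$. Suppose that the continuous function $t\mapsto\int_0^t\Delta$ reaches the value $\rho$, for the first time at $t^*$. Lemma 5 gives $H\subseteq G(s)$ for all $s<t^*$. Lemma 4 then gives
$$
\rho=\int_0^{t^*}\Delta(s)\,ds<K\Delta(0)\le\rho ,
$$
a contradiction. Therefore $\int_0^t\Delta<\rho$ for all $t$, and $H_\rho\subseteq G(t)$ by Lemma 5.

By (2), each $\dot v_i$ is integrable on $\mathbb R^+$, so each $v_i$ has a limit. These limits coincide because $\Delta$ is integrable. ∎

*Proof of Corollary 2.* For $0\le k<D$ and $\tau\ge0$ we have
$$
0\le c_k(\tau)\le\beta_k\int_0^\tau e^{-m_k(\tau-s)}\,ds\le\min\Big\{\beta_k\tau,\ \frac{\beta_k}{m_k}\Big\}\le1 .
$$
The second inequality is an equality for $k=0$. For $k\ge1$ it follows from $c_k(\tau)=\alpha_k\int_0^\tau e^{-m\tau+\alpha_ks}\,ds$ and $0\le\alpha_k\le m$.

Let $c=c_0(\tau_0)\cdots c_{D-1}(\tau_{D-1})$ and fix $k$. Bound the factors of index $l<k$ by $\beta_l/m_l$, the factor of index $k$ by $\beta_k\tau_k$, and the others by $1$. This yields
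$$
\frac{m_0\cdots m_{k-1}}{\beta_0\cdots\beta_k}\;c\le\tau_k .
$$
Summing over $k$ gives $Kc\le\tau_0+\dots+\tau_{D-1}$. Thus $\tilde c/\tilde T\le1/K$, and Theorem 1 applies with $H=H_\rho$. ∎

**Remark 6.** An exponential rate follows afterwards. Under the assumptions of Theorem 1, let $F(t)=\int_t^\infty\Delta$. Lemma 4, started at time $t$, gives $F(t)\le K\Delta(t)=-KF'(t)$. This also holds if $\Delta(t)=0$, since $\Delta$ then remains zero. Hence $F(t)\le K\Delta(0)e^{-t/K}$, and by (2),
$$
\|v_i(t)-v^*\|\le mK\Delta(0)\,e^{-t/K}\qquad\text{for all }t\ge0 .
$$

## 3 Numerical analysis

### 3.1 Evaluation of the bound

In [Mar14], the ratio (4) is computed by solving a transcendental equation. The constant $K$ is a rational number that is read off from the graph. For instance, if $\alpha_1=\dots=\alpha_{D-1}=\alpha\ge1$, then
$$
K=1+\frac{m+1}{\alpha}\sum_{k=0}^{D-2}\Big(\frac m\alpha\Big)^k ,
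$$
which equals $2D-1$ when $m=1$.

If $D\ge2$ and the root has no in-neighbor of $H$ in $\mathcal U_1$, then $\alpha_1=0$ and the ratio (4) vanishes. Corollary 2 then covers only groups that are already aligned. By contrast, the threshold $\rho/K$ is positive whenever $\rho>0$ and $H_\rho$ has a spanning tree.

### 3.2 Example

The example in [Mar14, Section 3.2] has $m=1$ and four agents placed on a line at coordinates $2.7$, $2.5$, $1.5$ and $0$. For $\rho\le0.1$ we have $H_\rho=G(0)$. With root $r=2$ we find $\mathcal U_1=\{1,2,3\}$, $D=2$ and $\alpha_1=1$. Hence
$$
\frac1K=\frac13,\qquad\text{whereas}\qquad\frac{\tilde c}{\tilde T}\approx0.140 .
$$
The admissible initial diameter is thus about $2.4$ times larger. That paper takes $\rho=0.25$, but by (5) the edge $(2,3)$ requires $\rho\le0.1$. This does not affect the two ratios, which depend only on $m$ and the hierarchical structure.

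## 4 Conclusion

We have derived Martin's flocking theorem from a single estimate on the integrated velocity diameter. Pairing neighbors gives one inequality for each level of the hierarchy, and integration in time turns these inequalities into the recursion (7). Its solution gives an explicit threshold that is at least as large as the original one. The condition remains only sufficient, and we do not claim that $K$ is optimal.

## References

[AB08] D. Angeli and P.-A. Bliman. Tight estimates for convergence of some non-stationary consensus algorithms. *Systems & Control Letters* 57, 2008. arXiv:0706.0630.

[AB09] D. Angeli and P.-A. Bliman. Convergence speed of unsteady distributed consensus: decay estimate along the settling spanning-trees. *SIAM J. Control Optim.* 48, 2009. arXiv:math/0610854.

[BCC+08] M. Ballerini et al. Interaction ruling animal collective behavior depends on topological rather than metric distance: evidence from a field study. *Proc. Natl. Acad. Sci. USA* 105, 2008. arXiv:0709.1916.

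[CCP26] C. Cicolani, E. Continelli and C. Pignotti. Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs. arXiv:2608.27263, 2026.

[CD16] F. Cucker and J.-G. Dong. On flocks influenced by closest neighbors. *Math. Models Methods Appl. Sci.* 26, 2016.

[Cha11] B. Chazelle. The total $s$-energy of a multiagent system. *SIAM J. Control Optim.* 49, 2011. arXiv:1004.1447.

[Cot22] A. Cotil. Flocking of the Cucker–Smale and Motsch–Tadmor models on general weighted digraphs via a probabilistic method. arXiv:2202.04899, 2022.

[Dob56] R. L. Dobrushin. Central limit theorem for nonstationary Markov chains. I. *Theory Probab. Appl.* 1, 1956.

[Has13] J. Haskovec. Flocking dynamics and mean-field limit in the Cucker–Smale-type model with topological interactions. *Physica D* 261, 2013. arXiv:1301.0925.

[Mar14] S. Martin. Multi-agent flocking under topological interactions. *Systems & Control Letters* 69, 2014. arXiv:1311.6046. Statement numbers refer to the arXiv version.

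[MG10] S. Martin and A. Girard. Sufficient conditions for flocking via graph robustness analysis. *Proc. 49th IEEE Conference on Decision and Control*, 2010.

[Mor04] L. Moreau. Stability of continuous-time distributed consensus algorithms. *Proc. 43rd IEEE Conference on Decision and Control*, 2004. arXiv:math/0409010.
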